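\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\cphi}{\varphi}

\title{Verification of a Planar Station Keeping Maneuver\\
with a Single Progress Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the station keeping theorem of Martin, Ghorbal,
Goubault and Putot: under Jaulin's switched control law, a planar vehicle that
is initially neither at its station nor pointing exactly at it reaches an
invariant region within distance $2$ of the station. As in the original proof,
mode changes take place on the boundary of the guards. One progress function,
common to both modes and checked by one elementary inequality, replaces a chain
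of three staging sets and all use of quantifier elimination. It also gives an
explicit bound on the arrival time. The existence of a trajectory up to
arrival, previously assumed, is proved.
\end{abstract}

\section{Introduction}

A liveness proof for a hybrid system is often assembled from local pieces: the
state space is cut into regions, and each region receives its own measure of
progress. This paper concerns a case study where one measure is enough. A
vehicle of constant speed, which cannot stop, must come close to a station and
stay close. It is steered by a two-mode law due to Jaulin~\cite{Jaulin}.
Writing $d$ for the distance to the station and $\cphi$ for the bearing,
Martin, Ghorbal, Goubault and Putot~\cite{MGGP} proved that the region
$V:=d^2+2d\sin\cphi\le0$ is invariant, and that it is reachable whenever $d>0$
and $0<\cphi<2\pi$. Reachability is the substantial part. Its proof goes
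through three intermediate regions, relies on computer algebra, and assumes that
trajectories exist for all time.

Our aim is a proof that can be checked entirely by hand. We show that
\[
  p:=\sqrt{2V}+2\pi-\cphi
\]
decreases at rate at least $\frac12$, in both modes, wherever $V>0$. As $\cphi$
cannot reach $2\pi$, the function $p$ stays positive, so $V>0$ cannot last.
Under the existence assumption of~\cite{MGGP} this is the whole argument, and
one further lemma removes the assumption. The only outside facts we use are
existence, uniqueness and continuation of solutions of smooth differential
equations.

\section{The Vehicle and Its Control Law}

The vehicle has position $(x,y)$ and heading $\theta$, with
$\dot x=\cos\theta$, $\dot y=\sin\theta$ and $\dot\theta=u$. The station is the
origin. Let $d>0$ be the distance to it, and let $\cphi$ be the angle from the
direction of the station to the heading. We treat $\cphi$ as a real variable and
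abbreviate $g:=\cos\cphi$, $h:=\sin\cphi$. The plant then reads
\begin{equation}\label{eq:plant}
  \dot d=-g,\qquad \dot\cphi=\frac hd+u ,
\end{equation}
and the control law of~\cite{Jaulin} is
\begin{equation}\label{eq:law}
  u=\begin{cases}
     1  & \text{if } 2g\le\sqrt2 \quad\text{(constant mode)},\\
     -h & \text{if } 2g>\sqrt2 \quad\text{(proportional mode)}.
  \end{cases}
\end{equation}
Each mode is a smooth vector field on the half-plane $d>0$.

In~\cite{MGGP} the plant is made polynomial by treating $g$, $h$ and $e=1/d$ as
extra variables. A condition $\Delta$ expresses that $d>0$ and that these
variables initially equal $\cos\cphi$, $\sin\cphi$ and $1/d$. By uniqueness of
solutions these equalities persist. We may therefore work
with~\eqref{eq:plant}, and $\Delta$ reduces to $d>0$.

\section{Differential Identities}

Put
\[
  b:=d\sin\cphi,\qquad V:=d^2+2b .
\]
The function $V$ is the one called $V_{\mathit{cst}}$ in~\cite{MGGP}. Note that
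$V\le0$ implies $d\le2$. For any input $u$, \eqref{eq:plant} gives
$\dot b=-gh+dg\,(h/d+u)=udg$. Together with $V/d^2=1+2h/d$, this yields
\begin{align}
  \dot V&=-2dg\,(1-u), \label{eq:V}\\
  \dot\cphi&=u-\frac12+\frac{V}{2d^2}. \label{eq:phi}
\end{align}
In the proportional mode $\dot b=-gb$, so while that mode is applied
\begin{equation}\label{eq:b}
  |b(t)|\ge|b(t_0)|\exp(t_0-t)\qquad(t\ge t_0).
\end{equation}

\section{Safety Analysis}

The closed loop is modeled in~\cite{MGGP} by the hybrid program
\[
 \alpha:=\bigl\{\{\operatorname{Plant}_{\mid u=1}\ \&\ d>0\land2g\le\sqrt2\}
 \ \cup\
 \{\operatorname{Plant}_{\mid u=-h}\ \&\ d>0\land2g>\sqrt2\}\bigr\}^* .
\]

\begin{definition}[Runs]\label{def:run}
A \emph{phase} is a solution of~\eqref{eq:plant} in one mode, with $d>0$, on a
compact time interval in whose interior the guard of that mode
in~\eqref{eq:law} holds. A \emph{run} of $\alpha$ is a continuous curve made of
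finitely many phases, possibly none. The formula $[\alpha]P$ says that every run
from the given state ends in $P$, and $\langle\alpha\rangle P$ says that some
run does.
\end{definition}

The guards are not imposed at the endpoints of a phase. Some such convention is
necessary, because the two guards are disjoint: imposing them at the endpoints
would forbid every switch, and $V$ would stay equal to $1$ from
$(d,\cphi)=(1,\pi)$. The same convention is implicit
in~\cite[Proposition~1]{MGGP}, where a proportional phase ends at
$\cphi=\frac\pi4$; see \cite{SGJ} and \cite[Section~3.3]{TPswitch} for the
general issue. One may instead close the second guard to $2g\ge\sqrt2$, and all
proofs below remain valid as written.

\begin{theorem}[Invariance of $V\le0$]\label{thm:safe}
$V$ is nonincreasing along every run. In particular,
\[
  (V\le0\land\Delta)\rightarrow[\alpha]\,(V\le0).
\]
\end{theorem}

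\begin{proof}
In~\eqref{eq:V}, either $u=1$, or $g>0$ and $u=-h\le1$.
\end{proof}

\section{Reachability Analysis}

Let
\[
  S:=\{\,d>0,\ 0<\cphi<2\pi,\ V>0\,\},\qquad p:=\sqrt{2V}+2\pi-\cphi ,
\]
so that $p>0$ on $S$. We first bound the time a run can spend in $S$
(Section~\ref{sec:progress}), and then check that a run can be continued until
it arrives (Section~\ref{sec:exist}).

\subsection{The Progress Function}\label{sec:progress}

\begin{lemma}\label{lem:progress}
Wherever $V>0$, each mode satisfies $\dot p\le-\frac12$ under its guard.
\end{lemma}

\begin{proof}
Put $q:=\sqrt V/d>0$. By~\eqref{eq:V} and~\eqref{eq:phi},
\[
  \dot p=\frac{\dot V}{\sqrt{2V}}-\dot\cphi
        =-\frac12-\frac{q^2}{2}+(1-u)\Bigl(1-\frac{\sqrt2\,g}{q}\Bigr).
\]
In the constant mode the last term vanishes. In the proportional mode it is at
most $q^2/2$, because $0\le1-u\le2$ and
\[
  1-\frac{\sqrt2\,g}{q}\ \le\ 1-\frac1q\ \le\ q-1\ \le\ \frac{q^2}{4}.
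\]
These three inequalities are $\sqrt2\,g\ge1$, $(q-1)^2\ge0$ and $(q-2)^2\ge0$.
\end{proof}

\begin{proposition}\label{prop:time}
A run that starts in $S$ and along which $V>0$ stays in $S$. Its duration is
less than $2p_0$, where $p_0$ is the initial value of $p$.
\end{proposition}

\begin{proof}
Suppose that $\cphi$ first reaches $0$ or $2\pi$ at time $t_1$. Just before
$t_1$ the mode is proportional and $b\ne0$, so~\eqref{eq:b} gives
$b(t_1)\neq0$, a contradiction. Hence the run stays in $S$. If its duration is
$T$, Lemma~\ref{lem:progress} gives $0<p(T)\le p_0-T/2$.
\end{proof}

If trajectories are assumed to exist for all time, as
in~\cite[Section~5.2]{MGGP}, the proof of reachability ends here.

\subsection{Existence of Runs}\label{sec:exist}

\begin{lemma}\label{lem:exist}
From any state of $S$, either some run reaches $V\le0$, or there are
arbitrarily long runs along which $V>0$.
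\end{lemma}

\begin{proof}
Apply the constant mode when $\frac\pi4\le\cphi<\frac{7\pi}4$ and the
proportional mode otherwise, and stop if $V$ reaches $0$. Until then the state
remains in $S$, by Proposition~\ref{prop:time}. We must exclude blocking,
infinitely many switches, and blow-up.

On $S$ we have $\dot\cphi>u-\frac12$ by~\eqref{eq:phi}. The prescribed input is
$1$ at $\cphi=\frac\pi4$ and $\frac{\sqrt2}2$ at $\cphi=\frac{7\pi}4$, so in
both cases $\dot\cphi>0$. The prescribed mode therefore carries $\cphi$ above
each of these two values and cannot bring it back. Thus the guards are
respected, no switch blocks, and there are at most two switches.

While one mode is applied over a bounded time interval, $d$ is bounded above
because $|\dot d|\le1$. It is also bounded away from $0$. In the constant mode,
$d^2+2d\ge V$ and $V$ is a positive constant. In the proportional mode,
$d\ge|b|$ and~\eqref{eq:b} applies, with $b(t_0)\ne0$ since $b$ vanishes in $S$
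only at $\cphi=\pi$. The solution thus stays in a compact subset of the
half-plane $d>0$ and can be continued. So the construction either stops at
$V=0$ or goes on for all time.
\end{proof}

Proposition~\ref{prop:time} and Lemma~\ref{lem:exist} now give the main result,
which is \cite[Theorem~2]{MGGP} with a time bound added.

\begin{theorem}[Reachability of $V\le0$]\label{thm:reach}
With runs as in Definition~\ref{def:run},
\[
  (0<\cphi<2\pi\land\Delta)\rightarrow\langle\alpha\rangle\,(V\le0).
\]
Moreover, if such an initial state $(d_0,\cphi_0)$ has $V_0>0$, then every run
from it satisfies $V\le0$ at all times
\[
  t\ \ge\ 2\sqrt{2V_0}+4\pi-2\cphi_0
\]
at which it is defined.
\end{theorem}

\begin{proof}
If $V_0\le0$, take the run of duration zero. Otherwise the initial state lies
in $S$, and Proposition~\ref{prop:time} rules out the second alternative of
Lemma~\ref{lem:exist}. By the same proposition, any run defined at time $2p_0$
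has met $V\le0$ by then, and it stays there by Theorem~\ref{thm:safe}.
\end{proof}

\begin{remark}
The restriction on the bearing cannot be dropped in this model. From
$\cphi_0=0$ the vehicle moves straight toward the station, and $V=d^2$ remains
positive until the polar coordinates break down at $t=d_0$.
\end{remark}

\begin{remark}
The function $p$ has a geometric meaning. In the frame of the vehicle, the
station is at $(dg,-dh)$ and the input $u=1$ traces the unit circle centered at
$(0,1)$. The squared distance between these two points is $V+1$. Hence $V\le0$
says that the station lies in the left turning disc, and otherwise $\sqrt V$ is
the length of a tangent from the station to that disc. A left turn preserves
this length and increases the bearing. The proportional mode may decrease the
bearing, and Lemma~\ref{lem:progress} shows that the shortening of the tangent
more than makes up for it.
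\end{remark}

\section{Related Work}

Jaulin~\cite{Jaulin} introduced the control law and used interval analysis to
enclose the attractor of the closed loop.

The closest work is that of Martin et al.~\cite{MGGP}, and we know of no other
proof of their reachability theorem. The function $V$, the qualitative
statements of both theorems, and the computation behind Theorem~\ref{thm:safe}
are theirs. So is the observation that $\dot\cphi\ge\frac12$ in the constant
mode when $V>0$. Our $q^2$ is their Darboux polynomial $1+2eh$, and $b=h/e$ is
a quotient of two others. For reachability they apply the staging set rule of
Sogokon and Jackson~\cite{SJ} three times, with progress functions $d$,
$\frac{7\pi}4-\cphi$ and $d$. Each application has four premises. These are
discharged by real quantifier elimination and the invariance procedure
of~\cite{LZZ}, apart from a manual step involving trigonometric functions.

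The principle behind Proposition~\ref{prop:time}, a positive function that
decreases at a uniform rate on a set which can only be left through the target,
is classical and is the one formalized in~\cite{SJ}. What is new here is the
function $p$, which lets that principle be applied once to the whole switched
system. Tan and Platzer~\cite{TPlive} argue that the existence of solutions
should be proved, not assumed, in liveness arguments. Lemma~\ref{lem:exist}
does this for the present system.

\section{Discussion and Conclusion}

The liveness of the maneuver comes down to the inequality
$1-1/q\le q^2/4$, together with the fact that the bearing cannot reach $0$ or
$2\pi$. No partition of the phase space is needed to establish progress. The
two switching angles are examined only in Lemma~\ref{lem:exist}, to obtain the
existence of runs. Lemma~\ref{lem:progress} does not even use the form of the
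proportional feedback: it holds for any input with $|u|\le1$ in the sector
$2g\ge\sqrt2$. Since $V_0<(d_0+1)^2$, the time bound is less than
$2\sqrt2\,(d_0+1)+4\pi$, whereas no unit-speed vehicle can arrive before time
$d_0-2$.

The proof has not been mechanized; doing so would require handling the square
root and the angle that occur in $p$. We have also not studied the motion
inside $V\le0$, where \cite[Remark~2]{MGGP} reports a sliding mode and a
smaller attractor. It would be interesting to know whether a single progress
function certifies the reachability of that attractor too.

\end{document}
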